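# A short proof of the mean squared error expansion for the average growth curve with nonstationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benhenni and Rachdi expanded the mean squared error of the Gasser–Müller estimator of an average growth curve at an interior point. Their setting has a twice continuously differentiable curve, $m$ uncorrelated units, $n$ design points with spacing $O(1/n)$, $m/n=O(1)$, and an error autocovariance that is regular off the diagonal but whose first derivative jumps across it. We give a short proof of their theorem with the same remainder terms. The variance is obtained by adding and subtracting two instances of the one-variable mean value theorem. No partition of the domain of integration and no comparison of sums with integrals is needed, and the second order kernel need not be continuous.

*Key words:* Growth curve, Kernel estimation, Nonstationary errors, Variogram

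## 1 Introduction

In studies of growth or of drug concentration, each subject is followed over time, and the measurements made on one subject are correlated. This correlation changes both the accuracy of a kernel estimator of the mean curve and the appropriate amount of smoothing.

Hart and Wehrly (1986) quantified the effect for stationary errors, and Ferreira et al. (1997) did so for a parametric nonstationary family. Benhenni and Rachdi (2007, Theorem 2) treated a general autocovariance $\rho$ whose derivative jumps across the diagonal. Their proof first compares a double sum with a double integral, handling diagonal and off-diagonal cells separately. It then expands $\rho$ about $(x,x)$ in three different regions, and recombines the pieces through an identity for integrals of the kernel.

The closest later work is Benhenni and Degras (2011), on local polynomial estimators. They need only first derivatives of $\rho$, but assume a Lipschitz kernel, a design generated by a smooth density, and $nh^2\to\infty$, where $h$ is the bandwidth. As we recall their proof, it also expands $\rho$ about $(x,x)$, keeping the intermediate points on one side of the diagonal, and reaches a local formula equivalent to the one used below. Benelmadani et al. (2018a, b) give finer discretization terms for smooth kernels and regular designs. For the expansion of the double integral, the second of these papers relies on Benhenni and Rachdi.

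The model consists of $m$ units, each observed at the same $n$ points:
$$Y_j(x_i)=f(x_i)+\varepsilon_j(x_i),\qquad j=1,\dots,m,\quad i=1,\dots,n.$$
Here $f$ is the average growth curve. The processes $\varepsilon_j$ are centered and mutually uncorrelated, with common autocovariance $\rho$.

This note reproves the theorem of Benhenni and Rachdi, with two simplifications.

- We compare $\rho(s,t)$ with $\rho(s,s)$ and $\rho(t,t)$, instead of with $\rho(x,x)$. The position of $s$ and $t$ relative to $x$ then plays no role, so the regions disappear. The factor $|u-v|$ in the final constant appears directly.
- We insert the design points themselves into the resulting formula. This removes the separate discretization step.

The ingredients are classical. Writing a covariance through the variance function and the variogram $\mathbb E(\varepsilon_j(t)-\varepsilon_j(s))^2$ is standard in geostatistics (Matheron, 1963). That the jump of the derivative governs the variogram at small lags goes back to Baxter (1956), and such jump conditions were used for regression designs by Sacks and Ylvisaker (1966). Our contribution is only the shorter route to the theorem.

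Section 2 states the assumptions and the main result. Section 3 records the companion result for a smooth autocovariance. The proofs are in Section 4.

## 2 Estimation with a non-regular error process

Let $0\le x_1<\dots<x_n\le1$, and put $m_0=0$, $m_n=1$ and $m_i=(x_i+x_{i+1})/2$ for $0<i<n$. With $\bar Y=m^{-1}\sum_jY_j$, the estimator of Gasser and Müller (1984) is
$$\widehat f_h(x)=\sum_{i=1}^n\bar Y(x_i)\int_{m_{i-1}}^{m_i}\frac1h\,K\Big(\frac{x-y}{h}\Big)\,dy .$$

Throughout, $h=h(n,m)>0$ tends to $0$ as $n,m\to\infty$, the kernel $K$ is integrable and vanishes outside $[-1,1]$, and
$$\max_i\,(m_i-m_{i-1})=O\Big(\frac1n\Big),\qquad \int K(u)\,du=1,\qquad \int uK(u)\,du=0. \tag{1}$$
The first condition says that the gaps of the design, including the two end gaps, are $O(1/n)$. The other two are the usual normalization of the kernel. Benhenni and Rachdi use all three in their proof, although they do not list the last two. We write
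$$d_K=\int u^2K(u)\,du,\qquad C_K=\iint|u-v|\,K(u)K(v)\,du\,dv .$$

**Assumptions:**

(i) $\rho$ is continuous on $[0,1]^2$.

(ii) The one-sided limits
$$\rho^{(0,1)}(t,t^{-})=\lim_{y\nearrow t}\frac{\partial\rho}{\partial y}(t,y),\qquad \rho^{(0,1)}(t,t^{+})=\lim_{y\searrow t}\frac{\partial\rho}{\partial y}(t,y)$$
exist and are continuous in $t$. Their difference $\alpha(t)=\rho^{(0,1)}(t,t^-)-\rho^{(0,1)}(t,t^+)$ is the jump function.

(iii) Off the diagonal, $\rho$ has continuous and bounded partial derivatives up to order two.

**Example 1** The Wiener covariance $\sigma^2\min(s,t)$ satisfies these assumptions with $\alpha\equiv\sigma^2$. So does the Ornstein–Uhlenbeck covariance $\sigma^2e^{-\lambda|s-t|}$, $\lambda>0$, with $\alpha\equiv2\lambda\sigma^2$.

**Theorem 2** (Benhenni and Rachdi, 2007) *Suppose that (1) and Assumptions (i)–(iii) hold, that $f$ is twice continuously differentiable on $[0,1]$, and that $m/n=O(1)$. Then, for each $0<x<1$, as $n,m\to\infty$,*
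$$\mathbb E\big(\widehat f_h(x)-f(x)\big)^2=\frac1m\Big(\rho(x,x)-\frac12\alpha(x)C_Kh\Big)+\frac{h^4}{4}d_K^2\,(f''(x))^2+O\Big(\frac1{mn}+\frac{h^2}{n}\Big)+o\Big(h^4+\frac hm\Big).$$

Differentiating in $h$ gives their asymptotically optimal bandwidth.

**Corollary 3** *If in addition $K\ge0$, $\alpha(x)>0$ and $f''(x)\ne0$, then the sum of the explicit terms in Theorem 2 is minimized over $h>0$ by*
$$h_x^*=\left(\frac{\alpha(x)\,C_K}{2\,d_K^2\,(f''(x))^2}\right)^{1/3}m^{-1/3}.$$

**Remark 4**

(1) The original statement also requires that $K$ be Hölder continuous, that $f''(x)\neq0$, and that $\alpha$ not vanish identically. None of these is needed for the expansion. No condition on $nh$ is imposed.

(2) The proof uses Assumptions (i)–(iii) only near $(x,x)$. It therefore covers the covariance $\sigma^2r^{|s^\lambda-t^\lambda|/\lambda}$, $0<r<1$, of Ferreira et al. (1997) for every $\lambda>0$, including the values for which (iii) fails near the edges of the square.

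(3) Second derivatives of $\rho$ serve only to show that $\rho^{(0,1)}(s,t)$ tends to $\rho^{(0,1)}(x,x^{+})$ or $\rho^{(0,1)}(x,x^{-})$ as $(s,t)\to(x,x)$ with $t>s$ or $t<s$, respectively. If these two limits are assumed, first derivatives suffice.

## 3 The case of a smooth autocovariance

When $\rho$ is smooth, $\alpha$ vanishes and the bandwidth enters the variance at the next order. We include this case for completeness. Its proof is the usual Taylor expansion.

**Theorem 5** *Suppose that (1) holds, that $f$ and $\rho$ are twice continuously differentiable on $[0,1]$ and $[0,1]^2$ respectively, and that $m/n=O(1)$. Then, for each $0<x<1$, as $n,m\to\infty$,*
$$\mathbb E\big(\widehat f_h(x)-f(x)\big)^2=\frac1m\Big(\rho(x,x)+\rho^{(0,2)}(x,x)\,d_Kh^2\Big)+\frac{h^4}{4}d_K^2\,(f''(x))^2+O\Big(\frac1{mn}+\frac{h^2}{n}\Big)+o\Big(h^4+\frac{h^2}m\Big).$$

This is Theorem 5 of Benhenni and Rachdi, with two adjustments to the statement in the HAL version. That statement has a minus sign before $\rho^{(0,2)}$, whereas its proof gives the plus sign above. It also leaves $m/n=O(1)$ to its corollary, whereas we use this condition to absorb the term $O(n^{-2})$ in the squared bias.

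## 4 Proofs

**Proof of Theorem 2**

Let $h<\min(x,1-x)$. For $u\in[-1,1]$, let $t_u$ be the design point $x_i$ whose cell $[m_{i-1},m_i)$ contains $x-hu$. The substitution $y=x-hu$ and condition (1) give
$$\widehat f_h(x)=\int\bar Y(t_u)K(u)\,du,\qquad t_u=x-hu+O(1/n). \tag{2}$$
All remainders are uniform in $u,v\in[-1,1]$, so they can be integrated against $K$.

*Bias.* Since $f'$ is bounded, (2) and Taylor's formula give
$$f(t_u)=f(x)-huf'(x)+\tfrac12h^2u^2f''(x)+o(h^2)+O(1/n).$$
Integrating against $K(u)$, we obtain
$$\mathbb E\widehat f_h(x)-f(x)=\tfrac12h^2d_Kf''(x)+o(h^2)+O(1/n). \tag{3}$$

*Variance.* The units are uncorrelated, so by (2)
$$m\operatorname{var}\widehat f_h(x)=\iint\rho(t_u,t_v)K(u)K(v)\,du\,dv. \tag{4}$$

Put $V(t)=\rho(t,t)$ and $a_\pm=\rho^{(0,1)}(x,x^\pm)$. For $s<t$, apply the mean value theorem on $[s,t]$ to $\rho(s,\cdot)$ and to $\rho(t,\cdot)$. As $\rho$ is symmetric, there are $\xi,\eta\in(s,t)$ such that
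$$
\begin{aligned}
\rho(s,t)-V(s)&=(t-s)\,\rho^{(0,1)}(s,\xi)=(t-s)\big(a_++o(1)\big),\\
V(t)-\rho(s,t)&=(t-s)\,\rho^{(0,1)}(t,\eta)=(t-s)\big(a_-+o(1)\big),
\end{aligned}
$$
as $s,t\to x$. The equalities on the right hold because $\rho^{(0,2)}$ is bounded off the diagonal: the two derivatives are within $O(t-s)$ of $\rho^{(0,1)}(s,s^+)$ and $\rho^{(0,1)}(t,t^-)$, which tend to $a_+$ and $a_-$ by (ii).

Adding the two lines, with $s=x$ or $t=x$, shows that $V$ is differentiable at $x$. Subtracting the first from the second gives
$$V(s)+V(t)-2\rho(s,t)=\big(\alpha(x)+o(1)\big)\,|t-s|,\qquad s,t\to x. \tag{5}$$
The left side is the variogram. It is symmetric and vanishes at $s=t$, so (5) holds without the restriction $s<t$.

Now take $s=t_u$ and $t=t_v$. By (2),
$$V(t_u)=V(x)-huV'(x)+o(h)+O(1/n),\qquad |t_u-t_v|=h|u-v|+O(1/n).$$
Hence (5) becomes
$$\rho(t_u,t_v)=V(x)-\tfrac h2V'(x)(u+v)-\tfrac h2\alpha(x)|u-v|+o(h)+O(1/n).$$
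In (4), the term in $u+v$ integrates to zero by (1), which leaves
$$m\operatorname{var}\widehat f_h(x)=\rho(x,x)-\tfrac12\alpha(x)C_Kh+o(h)+O(1/n). \tag{6}$$

*Conclusion.* The square of (3) is $\frac14h^4d_K^2(f''(x))^2+o(h^4)+O(h^2/n+1/n^2)$, and $1/n^2=O(1/(mn))$ because $m/n=O(1)$. Adding the variance given by (6) proves the theorem. ∎

**Proof of Theorem 5**

Formulas (2)–(4) still hold. Since $\rho$ is Lipschitz, $\rho(t_u,t_v)=\rho(x-hu,x-hv)+O(1/n)$. Expand the right side to order two about $(x,x)$, with remainder $o(h^2)$, and insert it in (4). The terms in $u$, $v$ and $uv$ integrate to zero by (1), and $\rho^{(2,0)}(x,x)=\rho^{(0,2)}(x,x)$ by symmetry. Therefore
$$m\operatorname{var}\widehat f_h(x)=\rho(x,x)+\rho^{(0,2)}(x,x)\,d_Kh^2+o(h^2)+O(1/n).$$
Adding the squared bias, as before, completes the proof. ∎

## References

[1] G. Baxter. A strong limit theorem for Gaussian processes. *Proc. Amer. Math. Soc.*, 7:522–527, 1956.

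[2] D. Benelmadani, K. Benhenni and S. Louhichi. Trapezoidal rule and sampling designs for the nonparametric estimation of the regression function in models with correlated errors. arXiv:1806.04896, 2018a.

[3] D. Benelmadani, K. Benhenni and S. Louhichi. The reproducing kernel Hilbert space approach in nonparametric regression problems with correlated observations. arXiv:1809.03754, 2018b.

[4] K. Benhenni and D. Degras. Local polynomial regression based on functional data. arXiv:1107.4058, 2011.

[5] K. Benhenni and M. Rachdi. Nonparametric estimation of the average growth curve with general nonstationary error process. *Commun. Stat., Theory Methods*, 36(6):1173–1186, 2007. Theorem numbers refer to the version hal-00023332.

[6] E. Ferreira, V. Núñez-Antón and J. Rodríguez-Póo. Kernel regression estimates of growth curves using nonstationary correlated errors. *Stat. Probab. Lett.*, 34(4):413–423, 1997.

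[7] T. Gasser and H.-G. Müller. Estimating regression functions and their derivatives by the kernel method. *Scand. J. Stat.*, 11:171–185, 1984.

[8] J. Hart and T. Wehrly. Kernel regression estimation using repeated measurements data. *J. Am. Stat. Assoc.*, 81:1080–1088, 1986.

[9] G. Matheron. Principles of geostatistics. *Economic Geology*, 58:1246–1266, 1963.

[10] J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. *Ann. Math. Statist.*, 37:66–89, 1966.
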